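# The order of convergence of the Lagrange-Newton method for multidimensional control problems with a boundary state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrange-Newton method (LNM) is studied for control problems in $d\ge2$ independent variables, in which the control is the gradient of the state and one component of the state is constrained on the boundary. We assume smooth data, a $C^1$ solution, a coercive second variation, and a condition on the boundary symbol which always holds if the state is scalar or $d=2$. It is shown that (LNM), started near the solution in a Hölder class, converges with every R-order less than $3/2$, for an arbitrary contact set. In the plane, under explicit nondegeneracy conditions at the junction points and for generic directions of the initial error, the order is **exactly** $3/2$. These conditions hold for a nonempty open set of integrands.

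**Keywords**

Lagrange-Newton method, sequential quadratic programming, state constraints, two-norm discrepancy, Signorini problem, order of convergence.

## 1 INTRODUCTION

The Lagrange-Newton method (LNM) replaces an optimization problem by a sequence of linear-quadratic ones. It converges quadratically under the strong regularity condition of Robinson (1980); see Alt, Malanowski (1993) for control constrained problems.

With state constraints, the natural stability estimates hold in $L^2$, whereas the problem is differentiable only in $L^\infty$. Alt, Malanowski (1995) and Malanowski (1996) overcame this **two-norm discrepancy** by exploiting the regularity of the iterates, and obtained the order $5/3$ for ordinary differential equations. Related stability results are in Dontchev, Hager (1998). These are one-sided estimates. They do not say whether the loss of quadratic convergence belongs to the proof or to the method.

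We answer this question for first order problems in several independent variables with a state constraint on the boundary, that is, for nonlinear problems of Signorini type. The class includes minimal graphs over a boundary obstacle, and plane hyperelastic bodies in frictionless contact with a flat foundation. The constrained and the clamped parts of the boundary are assumed not to meet. For a $C^1$ solution with a coercive second variation we prove the following.

- Under a condition on the boundary symbol, which is automatic for scalar states and in the plane, (LNM) converges locally with every R-order less than $3/2$. Nothing is assumed about the contact set (Theorem 4.3).
- In the plane, if junction points exist and are nondegenerate, then for generic directions of a small initial error, $\|y_{k+1}-\tilde y\|_{C^1}$ is bounded above **and below** by multiples of $\|y_k-\tilde y\|_{C^1}^{3/2}$ (Theorem 5.3).
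- The latter behaviour persists under perturbation of the integrand, and the exponent $3/2$ is sharp in every dimension $d\ge2$ (Section 6).

Interpolation between $L^2$ and the available Hölder bounds, as in the papers above, gives only orders below $1+1/(d+1)$. We replace $L^2$ by a weak norm built from the solution itself. Its use rests on the fact that the oscillation of the optimal control and the size of a small perturbation have an almost monotone product across scales (Lemma 4.1).

The regularity theory of the scalar model problem is taken from Athanasopoulos, Caffarelli (2004) and Athanasopoulos et al. (2008). The idea of reducing a system to that problem is due to Schumann (1989) and Rüland, Shi (2021). For further regularity results see Andersson (2016) and Di Fazio, Spadaro (2021). In the plane we use complex function methods going back to Lewy (1968) and Stroh (1958), and dual singular functions as in Bueckner (1970). Global convergence of an SQP-type method for discretized contact problems is proved in Youett et al. (2019). We know of no earlier determination of the local order in function space.

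## 2 LNM FOR MULTIDIMENSIONAL CONTROL PROBLEMS

Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a smooth bounded domain, whose boundary components are divided into two sets $\Gamma_D$ and $\Gamma_C$. Let $F$ be smooth. For $y=(y^1,\dots,y^n)$ we consider the problem

$$\text{(O)}\qquad \min\int_\Omega F(x,y,u)\,dx\quad\text{subject to}\quad \nabla y=u,\quad y=0\text{ on }\Gamma_D,\quad y^1\ge0\text{ on }\Gamma_C .$$

Smooth nonzero boundary values and obstacles are removed by a translation of $y$. Put

$$V=\{y\in H^1(\Omega;\mathbf R^n)\mid y=0\text{ on }\Gamma_D\},\qquad K=\{y\in V\mid y^1\ge0\text{ on }\Gamma_C\}.$$

We write $Dy=(y,\nabla y)$. Primes denote derivatives of $F$ with respect to $(y,u)$, and a tilde denotes evaluation at $(x,D\tilde y(x))$. The norm of $C^\alpha(\bar\Omega)$ is $\|\cdot\|_\alpha$. Assume:

**(I.1)** There is a stationary point $\tilde y\in K\cap C^1(\bar\Omega)$, i.e., $\int\tilde F'\cdot D(v-\tilde y)\ge0$ for all $v\in K$.

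**(I.2)** There is $\gamma>0$ such that $\int\tilde F''[Dv,Dv]\ge\gamma\|v\|_{H^1}^2$ for all $v\in V$.

The multiplier $\tilde\lambda\ge0$ of the state constraint is the first component of $\tilde F_u\nu$, where $\nu$ is the outer normal. We call it the **pressure**.

For $z\in\Gamma_C$ put $A=\tilde F_{uu}(z)$. Concentrating test functions at $z$ in (I.2), we see that $\int A\nabla v:\nabla v\ge\gamma\int|\nabla v|^2$ on the tangent half-space. The minimum of this energy over all $v$ with a prescribed trace $v^1=g$ has the form $\int m_z(\xi)|\hat g(\xi)|^2d\xi$. The symbol $m_z$ is positive, even and homogeneous of degree one. We assume:

**(I.3)** For each $z\in\Gamma_C$, the function $m_z^2$ is a quadratic form.

REMARK 2.1 If $d=2$, then (I.3) always holds, since $\xi$ is a scalar. If $n=1$, it follows by transforming $A$ into the identity.

The constraints are linear, so the multipliers do not enter the subproblems. The method takes the following form:

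**(LNM)** Given $y_k$, find $y_{k+1}\in K$ such that

$$\int\big(F'(x,Dy_k)+F''(x,Dy_k)D(y_{k+1}-y_k)\big)\cdot D(v-y_{k+1})\ge0\quad\text{for all }v\in K.$$

As in Malanowski (1996), we use **accessory problems**, depending on a perturbation $G$:

$$(\mathrm{LO}_G)\qquad y=\tilde y+e\in K,\qquad\int(\tilde F'+\tilde F''De-G)\cdot D(v-y)\ge0\quad\text{for all }v\in K.$$

By (I.2) there is a unique solution, and

$$\|e\|_{H^1}\le C\|G\|_{L^2}.\tag{1}$$

Put $e_k=y_k-\tilde y$. By Taylor's formula, $y_{k+1}$ solves $(\mathrm{LO}_{G_k})$ with

$$G_k=\int_0^1F'''(x,D\tilde y+sDe_k)[De_k,\;sDe_k-De_{k+1}]\,ds.\tag{2}$$

Throughout, $0<\alpha<1/2$, $\sigma=\alpha/2$ and $0<\varepsilon<\alpha/10$. Constants may depend on these numbers.

## 3 REGULARITY OF THE SOLUTIONS

Near each $z\in\Gamma_C$ we use a chart which maps $z$ to $0$ and $\Omega$ into $\{x_d>0\}$. By (I.3), after a linear tangential change of variables and multiplication of $F$ by a positive constant, we have $m_z(\xi)=|\xi|$. The problem keeps its form, and all estimates below are uniform in $z$.

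Let $B_r^+$ be the upper half-ball and $B_r'$ its flat boundary. **Test functions** are $H^1$ functions vanishing on the curved boundary. We put

$$\langle f\rangle_r=\Big(\frac1{|B_r^+|}\int_{B_r^+}|f|^2\Big)^{1/2},\qquad \operatorname{osc}_rf=\inf_{\Pi\ \rm constant}\langle f-\Pi\rangle_r,\qquad\Phi_v(r)=\operatorname{osc}_r\nabla v .$$

We use three notions.

- A pair $(y,\Sigma)$ satisfies the **contact conditions** if $y^1\ge0$ on $B_r'$, and $\int\Sigma:\nabla\varphi\ge0$ for all test functions with $y^1+\varphi^1\ge0$ on $B'_r$.
- A function $v\in H^1$ is a **field** if $\int A\nabla v:\nabla\varphi=0$ for all test functions with $\varphi^1=0$ on $B_r'$. Its pressure is the distribution $\varphi^1\mapsto\int A\nabla v:\nabla\varphi$ on $B_r'$.
- A field $v$ is a **model solution** if $(v,A\nabla v)$ satisfies the contact conditions.

We need the following results of Athanasopoulos, Caffarelli (2004) and Athanasopoulos et al. (2008).

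**(S)** *Let $U$ be a model solution in $B_1^+$ for $n=1$, $A=I$. Then $\|U\|_{C^{1,1/2}(B_{1/2}^+)}\le C\|U\|_{L^2}$. Moreover, either $\Phi_U(r)=O(r)$, or the set $\{U=0\}\cap B_1'$ coincides near $0$ with one side of a $C^1$ hypersurface of $B_1'$ through $0$.*

In the second case the pressure is positive almost everywhere on that side. Indeed, it is analytic there, and by unique continuation it is not identically zero.

**LEMMA 3.1** *There is $c>0$ such that, for every field $v$ in $B_r^+$, there is a unique harmonic function $U[v]$ in $B_{cr}^+$ with trace $v^1$ and with the same pressure as $v$. It depends linearly on $v$, and $\langle\nabla U[v]\rangle_{cr}\le C\langle\nabla v\rangle_r$. Moreover, for every scalar $U\in H^1(B_r^+)$ with trace $v^1$ on $B_r'$,*

$$\Phi_v(\theta r)\le C\theta\,\Phi_v(r)+C\theta^{-d/2}\Phi_U(r),\qquad 0<\theta<1.\tag{3}$$

*Proof.* We may take $r=1$ and $v$ of mean zero. Multiply the trace of $v^1$ by a cut-off function equal to one on $B'_{1/2}$. Let $v_0$ be the energy minimizing extension of the product, and $U_0$ its harmonic extension. They have the same pressure, because $m_z=|\xi|$.

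In $B_{1/2}^+$, the difference $v-v_0$ is a field whose first component has zero trace. So are its tangential derivatives. Iterating Caccioppoli's inequality, we bound the tangential derivatives of order $j$ of $\nabla(v-v_0)$ in $L^2(B^+_{1/4})$ by $(Cj)^j\langle\nabla v\rangle_1$. Hence the pressure of $v-v_0$ is analytic, with uniform bounds.

The Cauchy-Kovalevskaya theorem gives a harmonic $U_1$ near $0$ with this pressure and zero trace. Put $U[v]=U_0+U_1$. Uniqueness is that of the Cauchy problem.

Finally, $v-(U,0,\dots,0)$ solves a coercive linear boundary value problem with constant coefficients. Its right-hand side is the divergence of a linear function of $\nabla U$, and (3) is Campanato's estimate for this problem. □

**LEMMA 3.2** *(a) Let $v$ be a model solution with $\Phi_v(1)\le1$. Then either $\Phi_v(\theta)\le C\theta$ for all $\theta<1$, or $\|U[v]\|_{H^1}\le C$. In both cases the $C^{1/2}$ seminorm of $\nabla v$ on $B^+_{1/2}$ is at most $C$.*

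*(b) If $(y,\Sigma)$ satisfies the contact conditions in $B_r^+$, then*

$$\Phi_y(\theta r)\le C\theta^{1/2}\Phi_y(r)+C\theta^{-d/2}\operatorname{osc}_r(\Sigma-A\nabla y).\tag{4}$$

*Proof.* (a) There is an affine $\ell$ with $\|v-\ell\|_{H^1}\le C$. Adding $qx_d$ with a bounded $q\in\mathbf R^n$, we make $\ell$ a field. Thus the scalar model solution $U=U[v]$ lies within a bounded $H^1$ distance of an affine function.

Suppose that $\|U\|_{H^1}$ is large. By (S) and compactness, $U/\|U\|_{H^1}$ is locally $C^1$-close to an affine model solution of norm one. Such a solution has a positive trace or a positive pressure at $0$. Therefore, on a fixed ball, either the pressure of $v$ or the trace of $v^1$ vanishes. Linear estimates then give $\Phi_v(\theta)\le C\theta$.

Otherwise (S) and iteration of (3) give $\Phi_v(\theta)\le C\theta^{1/2}$. The Hölder bound follows by varying the centre and using interior estimates.

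(b) Given a constant $\Pi$, let $v$ be such that $(v,A\nabla v+\Pi)$ satisfies the contact conditions and $y-v$ is a test function. Testing both inequalities with the difference, we get

$$\langle\nabla(y-v)\rangle_r\le C\langle\Sigma-A\nabla y-\Pi\rangle_r.\tag{5}$$

After a suitable $qx_d$ is added, $v$ is a model solution. Now (a) gives (4). □

A term $\int g\cdot\varphi$ equals $-\int(\int_0^{x_d}g)\cdot\partial_d\varphi$, so it can be included in the flux $\Sigma$. In this way $\tilde y$ and the solution $y=\tilde y+e$ of $(\mathrm{LO}_G)$ satisfy the contact conditions with fluxes $\tilde\Sigma$ and $\tilde\Sigma+A\nabla e+\Theta$, respectively. Here $\Theta$ collects $(\tilde F_{uu}-A)\nabla e$, the lower order terms and the terms containing $G$. By (I.1), uniformly in $z$ as $r\to0$,

$$\operatorname{osc}_r(\tilde\Sigma-A\nabla\tilde y)\le o(1)\,\Phi_{\tilde y}(r)+Cr.\tag{6}$$

We define the weight

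$$a(r)=a(z,r)=\Phi_{\tilde y}(r)+r^{1-\varepsilon}.$$

**LEMMA 3.3** *There are $r_0,\eta_0>0$ with the following properties.*

*(a) $\tilde y\in C^{1,\alpha}(\bar\Omega)$, and $a(s)\le C(s/r)^\alpha a(r)$ for $s\le r\le r_0$.*

*(b) If $G\in C^\sigma$, the solution of $(\mathrm{LO}_G)$ satisfies*

$$\langle De\rangle_s\le C\big(\langle De\rangle_r+a(r)+\|G\|_\sigma\big),\qquad s\le r\le r_0.$$

*(c) Let $B,f\in C^\alpha$ and $\|B-\tilde F''\|_\infty\le\eta_0$. If $y\in K$ and $\int(BDy+f)\cdot D(v-y)\ge0$ for all $v\in K$, then $\|Dy\|_\alpha$ is bounded in terms of $\|B\|_\alpha$ and $\|f\|_\alpha$.*

*Proof.* At interior points and on $\Gamma_D$, the analogue of (4) is classical (see Giaquinta (1983)). By Campanato's characterization of Hölder spaces, it suffices to work at $z\in\Gamma_C$. Fix $\theta$ with $C\theta^{1/2}\le\theta^\alpha/4$ in (4).

(a) By (4) and (6), $a(\theta r)\le\theta^\alpha a(r)$ for small $r$.

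(b) By (a), $\operatorname{osc}_s\Theta\le Cs^\sigma(\langle De\rangle_s+\|G\|_\sigma)$. Put

$$X=\langle De\rangle_r+a(r)+\|G\|_\sigma,\qquad M_j=\max_{i\le j}\langle De\rangle_{\theta^ir}.$$

Iteration of (4) gives $\Phi_y(\theta^jr)\le C\theta^{j\sigma}(X+r^\sigma M_j)$. By (a) and Poincaré's inequality, the same bound holds for $\operatorname{osc}_{\theta^jr}De$. Summing the differences of the mean values, we obtain $M_j\le CX+Cr^\sigma M_j$. The last term is absorbed if $r_0$ is small.

(c) Now the flux satisfies

$$\operatorname{osc}_s(\Sigma-A\nabla y)\le C\eta_0\Phi_y(s)+C's^\alpha(\langle Dy\rangle_s+\|f\|_\alpha),$$

where only $C'$ depends on $\|B\|_\alpha$. For small $\eta_0$ the first term is absorbed in (4). We repeat the iteration in (b) with the exponent $\alpha$, starting from the $H^1$ bound given by (I.2). □

In particular, there is $M_0$ such that the solution of $(\mathrm{LO}_G)$ satisfies

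$$\|De\|_\alpha\le M_0\quad\text{whenever}\quad\|G\|_\alpha\le1.\tag{7}$$

## 4 STABILITY AND RATE OF CONVERGENCE

For a solution of $(\mathrm{LO}_G)$ put

$$H(r)=\langle\nabla e\rangle_r+r^{-1}\langle e^1\rangle_r+r^{-\sigma}\langle e\rangle_r .$$

Then $\langle\Theta\rangle_r\le C(r^\sigma H(r)+\langle G\rangle_r)$.

Let $\varphi$ be a test function with $\varphi^1=\vartheta e^1$ on $B_r'$, where $\vartheta\ge0$ is bounded. For small $t>0$, both $y-t\varphi$ and $\tilde y+t\varphi$ are feasible. Since $e^1\ge0$ wherever $\tilde\lambda>0$, we get

$$\int_{B_r^+}(A\nabla e+\Theta):\nabla\varphi+\int_{B_r'}\tilde\lambda\,|\varphi^1|\le0.\tag{8}$$

**LEMMA 4.1** *There are $\eta\in(0,1/2)$ and $C$, independent of $z$ and $G$, with the following property. If $r\le\eta$ and $H(r)\le\eta a(r)$, then for some $\theta\in[\eta,1/2]$,*

$$\theta^{2\varepsilon}a(\theta r)H(\theta r)\le\tfrac12a(r)H(r)+Ca(r)\langle G\rangle_r .$$

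*Proof.* If $\langle G\rangle_r\ge\eta H(r)$, we can take $\theta=1/2$, with $C$ depending on $\eta$. Hence, if the lemma is false, there are $z_j$, $G_j$ and $r_j\to0$ such that, with $a_j=a(r_j)$ and $H_j=H(r_j)$,

$$\frac{H_j}{a_j}\to0,\qquad\frac{\langle G_j\rangle_{r_j}}{H_j}\to0,\qquad\theta^{2\varepsilon}\,\frac{a(\theta r_j)}{a_j}\,\frac{H(\theta r_j)}{H_j}>\frac12\quad\text{for }\frac1j\le\theta\le\frac12.\tag{9}$$

We pass to subsequences freely. In particular, the frozen tensors $A_j$ converge. Constants in this proof may depend on the sequence, but not on $\theta$.

*Step 1: the reference solution.* By (5) and (6), the function $\tilde y(r_jx)/(r_ja_j)$ differs by $o(1)$ in $H^1(B_1^+)$ from a model solution $v_j$, up to a term $q_jx_d$. The difference of their pressures tends to zero locally in $H^{-1/2}$, and $\Phi_{v_j}(1)\le2$.

If the first alternative of Lemma 3.2(a) holds, then $\Phi_{v_j}(\theta)\le C\theta$. Otherwise $U[v_j]$ converges near $0$ in $C^1$ to a scalar model solution $\tilde U$. If $\Phi_{\tilde U}(\theta)=O(\theta)$, iteration of (3) gives $\limsup_j\Phi_{v_j}(\theta)\le C\theta^{1-\varepsilon}$. By (S), one of the following cases therefore occurs.

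(A) $\limsup_j a(\theta r_j)/a_j\le C\theta^{1-\varepsilon}$.

(B) $\limsup_j a(\theta r_j)/a_j\le C\theta^{1/2}$, and near $0$ the pressures $\lambda_j=\tilde\lambda(r_j\,\cdot)/a_j$ converge strongly in $H^{-1/2}$ to a function $\lambda\ge0$. This function is positive almost everywhere on one side of a $C^1$ hypersurface through $0$.

*Step 2: the perturbation.* Let $w_j=e_j(r_jx)/(r_jH_j)$, with the mean values subtracted from the components $2,\dots,n$. Then $w_j$ converges weakly in $H^1$ to a field $w$. The rescaled remainders $\Theta_j$ tend to zero in $L^2$.

We correct $w_j$ to a field $w_j'$ with the same first trace, by solving the linear problem with right-hand side $\Theta_j$. The correction tends to zero in $H^1$. Let $U$ be the weak limit of $U_j=U[w_j']$. Its trace is $w^1$.

Let $\chi\ge0$ be a cut-off function. Let $\beta$ be bounded, Lipschitz and nondecreasing, with $\beta(0)=0$. Inequality (8) with $\varphi=(\chi\beta(U_j),0,\dots,0)$ gives

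$$\int\beta(U_j)\nabla U_j\cdot\nabla\chi\le\int\nabla U_j\cdot\nabla(\chi\beta(U_j))\le o(1).$$

Let $j\to\infty$, and then let $\beta$ tend to the sign function. It follows that the even extension of $|U|$ is subharmonic near $0$. Thus

$$\langle U\rangle_\theta+\theta\langle\nabla U\rangle_\theta\le C\theta^\mu\tag{10}$$

holds with $\mu=0$.

In case (B), inequality (8) with $\varphi=\chi^2w_j$ gives $\int\lambda_j\chi^2|w_j^1|\le CH_j/a_j\to0$. Hence $U=0$ almost everywhere on $\{\lambda>0\}$. So $U$ vanishes near $0$ on flat cones which are arbitrarily close to a half-hyperplane. The first Dirichlet exponent of the complement of such a cone tends to $1/2$, the exponent for the half-hyperplane. Thus (10) holds in case (B) with $\mu=1/2-\varepsilon$.

*Step 3: conclusion.* By (3) and (10), $\langle\nabla w\rangle_\theta\le C\theta^{\mu-1}$. Since $w^1-U$ has zero trace, Poincaré's inequality gives $\langle w-q\rangle_{2\theta}\le C\theta^\mu$ for a constant vector $q$ with $q^1=0$. Inequality (8) with $\varphi=\chi^2(w_j-q)$ is a Caccioppoli inequality, and it yields

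$$\limsup_j\big(\langle\nabla w_j\rangle_\theta+\theta^{-1}\langle w^1_j\rangle_\theta\big)\le C\theta^{\mu-1}.$$

By Poincaré's inequality, the last term of $H(\theta r_j)$ is at most $(\theta^{-\sigma}+o(1))H_j$. Therefore $\limsup_jH(\theta r_j)/H_j\le C\theta^{\mu-1}$.

In both cases (A) and (B), the product in (9) has upper limit at most $C\theta^\varepsilon$. This is a contradiction for small $\theta$. □

We decrease $r_0$ so that $r_0\le\eta$, and introduce the **weak norm**

$$N(f)=\|f\|_{L^2(\Omega)}+\sup_{z\in\Gamma_C,\ r\le r_0}r^{2\varepsilon}a(z,r)\langle f\rangle_r .$$

Note that $N(fg)\le\|f\|_\infty N(g)$ and $N(f)\le C\|f\|_\infty$.

**PROPOSITION 4.2** *If $\|G\|_\alpha\le1$ and $N(G)+\|G\|_\sigma^2\le E$, then the solution of $(\mathrm{LO}_G)$ satisfies*

$$N(De)\le CE,\qquad\|De\|_\infty\le CE^{\frac12-\frac{\varepsilon}{2\alpha}}.$$

*Proof.* By (7), we may assume that $E$ is small. Fix $z$. By (1), $H(r_0)\le CE\le\eta a(r_0)$. As long as $H(r_i)\le\eta a(r_i)$, we define $r_{i+1}=\theta r_i$ with $\theta$ from Lemma 4.1. The numbers $X_i=r_i^{2\varepsilon}a(r_i)H(r_i)$ satisfy $X_{i+1}\le X_i/2+CE$. Hence $X_i\le CE$.

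We claim that, for all $s\le r_0$,

$$s^{2\varepsilon}a(s)\langle De\rangle_s\le CE,\qquad\langle De\rangle_s\le CE^{1/2}s^{-\varepsilon}.\tag{11}$$

For $r_{i+1}\le s\le r_i$, this follows from $a(s)\le Ca(r_i)$, $H(s)\le CH(r_i)$ and $H(r_i)^2\le a(r_i)H(r_i)$. If the construction stops at $r_{i+1}$, then

$$\eta a(r_{i+1})<H(r_{i+1})\le CE^{1/2}r_{i+1}^{-\varepsilon}.$$

Parts (a) and (b) of Lemma 3.3 then give (11) for $s\le r_{i+1}$.

The first inequality in (11), together with (1), bounds $N(De)$. The second one, (1) and linear Schauder estimates give $|De(x)|\le CE^{1/2}\operatorname{dist}(x,\Gamma_C)^{-\varepsilon}$. We use this where the distance is at least $E^{1/(2\alpha)}$, and reach the remaining points by (7). □

**THEOREM 4.3** *Assume (I.1)-(I.3), and let $0<\alpha<1/2$ and $M>0$. There is $\rho>0$ such that, for each $y_0\in V$ with $\|D(y_0-\tilde y)\|_\alpha\le M$ and $\|y_0-\tilde y\|_{H^1}\le\rho$, (LNM) generates a unique sequence $\{y_k\}$. For every $q\in(1,3/2)$ there is $C_q$, independent of $y_0$, such that*

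$$\|y_k-\tilde y\|_{C^1}\le C_q\exp(-q^k).$$

*Proof.* We may assume that $M\ge M_0$. Put $\delta_k=\|De_k\|_\infty$, and suppose that $e_k$ satisfies the two bounds assumed for $e_0$. By interpolation, $\delta_k$ is small if $\rho$ is small. So the subproblem is coercive and has a unique solution. By (1) and (2),

$$\|e_{k+1}\|_{H^1}\le C\delta_k\|e_k\|_{H^1}\le\tfrac12\|e_k\|_{H^1}.$$

Lemma 3.3(c) gives $\|De_{k+1}\|_\alpha\le C(M)$, so $\delta_{k+1}$ is small too. By (2),

$$\|G_k\|_\alpha\le C(\delta_k+\delta_{k+1})\le1,\qquad\|G_k\|_\sigma^2\le C\|G_k\|_\infty\|G_k\|_\alpha\le C(\delta_k+\delta_{k+1})^3.\tag{12}$$

Now (7) gives $\|De_{k+1}\|_\alpha\le M_0$. Thus the iteration is well defined, and $\delta_k\to0$ uniformly in $y_0$. So far, $\varepsilon$ has played no role.

Put $\omega_k=\delta_k+N(De_k)^{1/2}$. By (2), $N(G_k)\le C(\delta_k+\delta_{k+1})N(De_k)$. Hence Proposition 4.2 applies with $E=C(\omega_k+\delta_{k+1})^3$. Absorbing the small term containing $\delta_{k+1}$, we obtain

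$$\omega_{k+1}\le C\,\omega_k^{\frac32-\frac{3\varepsilon}{2\alpha}}.\tag{13}$$

Since $\omega_k\to0$ uniformly and $\varepsilon$ is arbitrary, the theorem follows. □

## 5 EXACT ORDER OF CONVERGENCE IN THE PLANE

Let $d=2$ and $\zeta=x_1+ix_2$. We take $\alpha=1/2-\varepsilon$, where $\varepsilon$ is a sufficiently small absolute constant. The decimal exponents below only fix convenient margins.

We first describe the singular fields. The decaying solutions of $\operatorname{div}(A\nabla v)=0$ with tangential frequency one have the form $e^{i(x_1I+x_2P)}q$, $q\in\mathbf C^n$, where the matrix $P$ has its spectrum in the upper half-plane. Choose $q$ corresponding to the energy minimizing extension, with $q^1=1$. Since $m_z(1)=1$, for holomorphic $g$ the function $\operatorname{Re}\,g(x_1I+x_2P)q$ is a field with the same first trace and pressure as $\operatorname{Re}g(\zeta)$. Put

$$W=\operatorname{Re}\,(x_1I+x_2P)^{3/2}q,\qquad W_h(x)=W(x_1-h,x_2),\qquad S=-\frac{16}{9\pi}\,\partial_1^2W.$$

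The functions $W$ and $S$ are smooth up to the boundary away from $0$, and homogeneous of degrees $3/2$ and $-1/2$. Their first traces vanish for $x_1<0$, and their pressures vanish for $x_1>0$.

Two observations will be used twice. First, let $v$ be a model solution in $B_r^+$ and $f=(\partial_1-i\partial_2)U[v]$. By complementarity, $f^2$ is real on the axis, so it extends holomorphically to a disc $|\zeta|<cr$. Suppose that $|f^2-\frac94b^2\zeta|\le\tau r$ on such a disc, where $b>0$ is fixed and $\tau$ is small. By Rouché's theorem, $f^2$ has a single zero $h$, which is real by symmetry. Since the pressure is nonnegative, on a smaller half-disc we have

$$f=\tfrac32b(\zeta-h)^{1/2}(1+g),\qquad|h|\le C\tau r,\qquad|g|\le C\tau,\tag{14}$$

with $g$ holomorphic in the full disc.

Second, if a function $g$ has a bounded $C^\alpha$ seminorm on $B_r^+$ and $\langle g\rangle_r\le Cr^\alpha$, then

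$$\sup|g|\le C\,(r\langle g\rangle_r)^{\alpha/(1+\alpha)}.\tag{15}$$

Let $Z=\{z\in\Gamma_C\mid\tilde y^1(z)=\tilde\lambda(z)=0\}$. At $z\in Z$ we have $\partial_1\tilde y^1(z)=0$ and $\tilde F_u(z)\nu=0$. Therefore $\tilde Y=\tilde y-\tilde y(z)-\nabla\tilde y(z)x$ satisfies the contact conditions with the flux $A\nabla\tilde Y+O(|x|^{2\alpha})$.

**LEMMA 5.1** *For every $z\in Z$ there is a real number $c_z$ such that, on the boundary,*

$$\big|(\partial_1\tilde y^1)^2-\tilde\lambda^2-c_zx_1\big|\le C|x_1|^{1.1}.\tag{16}$$

*If $c_z\ne0$, orient the chart so that $c_z>0$, and put $b_z=\frac23\sqrt{c_z}$. Then*

$$|\nabla(\tilde Y-b_zW)|\le C|x|^{0.6}.\tag{17}$$

*Proof.* By (5), there are model solutions $v_r$ with $\langle\nabla(\tilde Y-v_r)\rangle_r\le Cr^{2\alpha}$. Let $f_r$ be the associated holomorphic functions. By Lemma 3.1 and the mean value property, on discs of radius $cr$ we have

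$$|f_r^2|\le Cr^{2\alpha},\qquad|f_r^2-f_{r/2}^2|\le Cr^{3\alpha}.$$

We use Cauchy's estimates for these differences. Their values and first derivatives at $0$ are summed over the smaller dyadic scales, and their second derivatives over the larger ones. Since $1<3\alpha<2$, this gives $|f_r^2-c_z\zeta|\le Cr^{3\alpha}$ for a real number $c_z$. By Lemma 3.2(a) and (15), $|\nabla(\tilde Y-v_r)|\le Cr^{0.65}$ on $B^+_{r/2}$. This proves (16).

If $c_z>0$, then (14) gives $\langle\nabla U[v_r-b_zW]\rangle_{cr}\le Cr^{3\alpha-1/2}$. By (3), the function $\Phi=\Phi_{\tilde Y-b_zW}$ satisfies

$$\Phi(\theta r)\le C\theta\,\Phi(r)+C_\theta r^{3\alpha-1/2}.$$

Since $\nabla(\tilde Y-b_zW)$ vanishes at $0$, iteration yields $\langle\nabla(\tilde Y-b_zW)\rangle_r\le Cr^{3\alpha-1/2}$. Now (15) gives (17). □

We call $z\in Z$ a **regular junction point** if $c_z\ne0$. At such a point the pressure vanishes like a square root, as in Hertzian contact. With $T=\tilde F_{uuu}(z)$, we define the absolutely convergent integrals

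$$\kappa_z^\pm=\frac{b_z}2\int_{\mathbf R^2_+}T\big[\nabla(W_{\pm1}-W),\nabla(W_{\pm1}-W),\nabla S\big]\,dx.\tag{18}$$

Put $\kappa_z(s)=\kappa_z^{\pm}|s|^{3/2}$ for $\pm s\ge0$. We assume:

**(II.1)** The set $Z$ is nonempty and consists of regular junction points.

**(II.2)** $\kappa_z^+\ne0$ and $\kappa_z^-\ne0$ for all $z\in Z$.

By (17), the set $Z$ is finite. Let $d_Z=\operatorname{dist}(\cdot,Z)$, and let $\Lambda=\{\tilde y^1=0\}\cap\Gamma_C$ be the contact set. Then

$$\tilde\lambda\ge c\,d_Z^{1/2}\ \text{ on }\Lambda,\qquad\tilde y^1\ge c\,d_Z^{3/2}\ \text{ on }\Gamma_C\setminus\Lambda,\qquad a(z,r)\ge cr^{1/2}\ \text{ for }z\in Z.\tag{19}$$

Also $N(f)\le C\sup d_Z^{1/2}|f|$, since $r^{2\varepsilon}a(z,r)\le Cr^{1/2}$ for all $z\in\Gamma_C$.

For $h=(h_z)_{z\in Z}$, put $|h|=\max|h_z|$ and

$$\psi_h=\sum_{z\in Z}b_z\chi_z\,(W_{h_z}-W).$$

Here $\chi_z$ is a fixed cut-off function equal to one near $z$, and each term is written in its own chart. Thus $\psi_h$ describes a displacement of the junction points by $h$. The norm $\|D\psi_h\|_\infty$ is comparable with $|h|^{1/2}$, and $|D\psi_h|\le C|h|(d_Z+|h|)^{-1/2}$.

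To measure the displacement, let $\xi_\rho=\xi(|x|/\rho)$, where $\xi$ is smooth, $\xi=0$ on $[0,1/2]$ and $\xi=1$ on $[1,\infty)$. In the chart at $z$, put

$$I_\rho(v)=\int A\nabla v:(S\otimes\nabla\xi_\rho)-A\nabla S:(v\otimes\nabla\xi_\rho).$$

If $v^1=0$ on the segment $-R\le x_1\le-\rho/2$, then integration by parts gives

$$I_\rho(v)-I_R(v)=\int A\nabla v:\nabla\big((\xi_\rho-\xi_R)S\big).\tag{20}$$

By (20) and homogeneity, $I_\rho$ vanishes on constant vectors with zero first component. Hence $|I_\rho(v)|\le C\rho^{1/2}\langle\nabla v\rangle_\rho$ for such $v$.

For two fields which are smooth up to the boundary, Green's formula expresses the integral defining $I_\rho$ through their first traces and pressures. We apply this to $\partial_1W$ and $S$, with the argument of the holomorphic functions shifted by $is$, and let $s\downarrow0$. It follows that $I_\rho(\partial_1W)$ has the same value as for the Laplacian, namely

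$$-\frac{16}{9\pi}\cdot\frac98\int_0^\pi\cos^2\frac\theta2\,d\theta=-1.$$

Consequently,

$$I_\rho(W_s-W)=s+O(s^2/\rho)\qquad\text{for }|s|\le\rho/4.\tag{21}$$

**LEMMA 5.2** *Assume (II.1). Let $G$ and $E$ be as in Proposition 4.2, with $E$ small, and let $|G|\le\min\{E^{2/3},E^{0.999}d_Z^{-1/2}\}$. Then there is $h$ such that the solution of $(\mathrm{LO}_G)$ satisfies*

$$|De|\le E^{0.998}d_Z^{-1/2},\qquad\|D(e-\psi_h)\|_\infty\le E^{0.53}.\tag{22}$$

*Moreover, for $\rho=E^{0.99}$ and each fixed small $R$, as $E\to0$,*

$$\Big|b_zh_z-I_R(e)-\int G\cdot D\big((\xi_\rho-\xi_R)S\big)\Big|\le CER^{1/4}+o(E),\tag{23}$$

*where $C$ does not depend on $R$.*

*Proof.* Proposition 4.2 and (19) give

$$\|De\|_\infty\le CE^{1/2-2\varepsilon},\qquad\langle De\rangle_r\le CEr^{-1/2-2\varepsilon}\quad\text{at each }z\in Z.\tag{24}$$

*Step 1: away from the junction points.* The pressures of $y$ and $\tilde y$ differ by at most $CE^{1/2-2\varepsilon}$. By (19), the pressure of $y$ is positive at the points of $\Lambda$ with $d_Z\ge E^{0.999}/2$, so $e^1=0$ there. Integrating $\partial_1e^1$ from such a point and using (19) again, we get $y^1>0$ at the points of $\Gamma_C\setminus\Lambda$ with $d_Z\ge E^{0.999}/2$.

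In this region, therefore, $e$ satisfies linear boundary conditions, and

$$\int\tilde F''[De,D\varphi]=\int G\cdot D\varphi\tag{25}$$

for all $\varphi\in V$ supported there with $\varphi^1=0$ on $\Lambda$.

For $d_Z(x)\ge E^{0.999}$, we apply linear Schauder estimates with the Hölder exponent $\varepsilon\alpha$ on a ball of radius $c\,d_Z(x)$. The norm of $G$ is estimated by interpolation with $\|G\|_\alpha\le1$, at the cost of a factor at most $CE^{-\varepsilon}$. Together with (24), this gives the first bound in (22). For smaller $d_Z$, that bound follows directly from (24). Integrating it, we also get $\|e\|_\infty\le CE^{0.998}$.

*Step 2: near a junction point.* Fix $z\in Z$ and put $r=E^{14/15}$. In $B_r^+$, the function $Y=\tilde Y+e$ satisfies the contact conditions with the flux $A\nabla Y+O(E^{2/3})$. By (5), there is a model solution $v$ with $\langle\nabla(Y-v)\rangle_r\le CE^{2/3}$. By (7), Lemma 3.2(a) and (15),

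$$|\nabla(Y-v)|\le E^{0.533}\quad\text{on }B^+_{r/2}.$$

By (17) and Step 1, $\langle\nabla(v-b_zW)\rangle_r\le C\tau r^{1/2}$, where $\tau=E^{0.998}/r$. So (14) holds, with a zero $h_z$ satisfying $|h_z|\le CE^{0.998}$. It shows that $\nabla U[v-b_zW_{h_z}]$ has $C^{1/2}$ seminorm at most $C\tau$. By (3) and interior estimates,

$$|\nabla(v-b_zW_{h_z})|\le C\tau r^{1/2}\le E^{0.531}\quad\text{on }B^+_{cr}.$$

Together with (17), these estimates give the second bound in (22) on $B_{cr}^+$. Outside these half-discs, both $|De|$ and $|D\psi_h|$ are at most $CE^{0.998}r^{-1/2}\le E^{0.531}$.

*Step 3: the displacement.* By (21) and (22),

$$I_\rho(e)=b_zh_z+O(E^{1.996}/\rho+\rho^{1/2}E^{0.53})=b_zh_z+o(E).$$

We use (20) and (25) with $\varphi=(\xi_\rho-\xi_R)S$. Freezing the coefficients produces an error of at most

$$C\int_{B_R^+}(|x|^\alpha|\nabla e|+|e|)\,|x|^{-3/2}dx .$$

By (24) and Poincaré's inequality, $\langle e\rangle_s\le CE$ for all $s$. Using (24) on dyadic annuli, we bound the error by $CER^{1/4}$. □

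**THEOREM 5.3** *Let $d=2$, and assume (I.1), (I.2), (II.1) and (II.2). There is an open dense cone $\mathcal O\subset V\cap C^{1,1/2}(\bar\Omega)$ with the following property. If $\varphi\in\mathcal O$, $y_0=\tilde y+t\varphi$ and $0<t<t_0(\varphi)$, then the errors of (LNM) are nonzero, and*

$$c\,\|y_k-\tilde y\|_{C^1}^{3/2}\le\|y_{k+1}-\tilde y\|_{C^1}\le C\,\|y_k-\tilde y\|_{C^1}^{3/2}\qquad\text{for all }k\ge1,\tag{26}$$

*with $c,C>0$ depending only on the problem. More precisely, there are $h^k\to0$ such that*

$$\|D(e_k-\psi_{h^k})\|_\infty\le|h^k|^{0.52},\qquad h_z^{k+1}=\kappa_z(h_z^k)+o(|h^k|^{3/2}).\tag{27}$$

*Proof.* We say that $e$ has the **profile** $h\neq0$ if

$$|De|\le|h|^{0.99}d_Z^{-1/2},\qquad\|D(e-\psi_h)\|_\infty\le|h|^{0.52}.$$

*Step 1: the quadratic term.* Let $e$ have a small profile $h$. Then $\|De\|_\infty$ is comparable with $|h|^{1/2}$. Using the second inequality for $d_Z\le|h|^{0.94}$ and the first one elsewhere, we get

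$$|De|\le C|h|^{1/2}(1+d_Z/|h|)^{-1/3}.\tag{28}$$

Put $Q(e)=\frac12\tilde F'''[De,De]$. By (28),

$$|Q(e)|\le C|h|^{3/2}d_Z^{-1/2},\qquad\|Q(e)\|_{L^2}\le C|h|^{5/3}.\tag{29}$$

We claim that, for fixed $R$ and $0\le\rho\le|h|^{1.4}$, with $\xi_0=1$,

$$\int Q(e)\cdot D\big((\xi_\rho-\xi_R)S\big)=b_z\kappa_z(h_z)+o(|h|^{3/2}).\tag{30}$$

Indeed, take any sequence with $h\to0$ and $h_z/|h|\to s$. Substitute $x=|h|x'$ and divide by $|h|^{3/2}$. The integrand converges pointwise to

$$\tfrac12b_z^2\,T[\nabla(W_s-W),\nabla(W_s-W),\nabla S].$$

By (28), it is dominated by the integrable function $C(1+|x'|)^{-2/3}|x'|^{-3/2}$. Now (18) and homogeneity give (30).

*Step 2: one Newton step.* Let $e_k$ have a small profile $h$, and let $\|De_k\|_\alpha\le M_0$. Then $\omega_k\le C|h|^{0.495}$, so (13) gives $\delta_{k+1}\le|h|^{0.74}$. By (2) and (28),

$$|G_k-Q(e_k)|\le C(|De_k|^3+\delta_{k+1}|De_k|)\le C|h|^{1.57}d_Z^{-1/3}.$$

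This remainder is $o(|h|^{3/2})$ in the norm $N$, and also after integration against $d_Z^{-3/2}$. Moreover, $\|G_k\|_\infty\le C|h|$. In view of (12) and (29), Lemma 5.2 applies with $E=C_1|h|^{3/2}$, for a fixed large $C_1$. Let $h^+$ be the resulting vector.

By (1) and (29), $I_R(e_{k+1})=o(|h|^{3/2})$ for each fixed $R$. We combine (23) and (30), letting first $h\to0$ and then $R\to0$. This gives

$$h_z^+=\kappa_z(h_z)+o(|h|^{3/2}).$$

By (II.2), $|h^+|$ is comparable with $|h|^{3/2}$, and hence with $E$. By (22), $e_{k+1}$ has the profile $h^+$. Thus (26) and (27) follow by induction, as soon as $e_1$ has a sufficiently small profile.

*Step 3: the first iterate.* Let $e_0=t\varphi$ and $Q=Q(\varphi)\not\equiv0$. The proof of Theorem 4.3 shows that $\|De_1\|_\sigma\to0$ as $t\to0$. By (2),

$$\|G_0\|_\sigma=o(t),\qquad|G_0-t^2Q|\le C(t^3+t|De_1|).$$

Proposition 4.2 gives $N(De_1)\le Ct^2+CtN(De_1)$, so $N(De_1)\le Ct^2$. Hence that proposition applies with $E=2N(Q)t^2$, and it gives $\delta_1\le Ct^{1-4\varepsilon}$. Therefore Lemma 5.2 applies with the same $E$. Let $h(t)$ be the resulting vector. By (22) and the bound for $\delta_1$,

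$$|G_0-t^2Q|\le Ct^{5/2}d_Z^{-1/3}.$$

Let $V_0=\{v\in V\mid v^1=0\text{ on }\Lambda\}$, and let $w_Q\in V_0$ solve

$$\int\tilde F''[Dw_Q,Dv]=\int Q\cdot Dv\qquad\text{for all }v\in V_0.$$

Points have zero capacity, so functions vanishing near $Z$ are dense in $V_0$. By (1) and (25), $e_1/t^2$ converges weakly to $w_Q$. Now (23) gives

$$\limsup_{t\to0}\Big|\frac{b_zh_z(t)}{t^2}-I_R(w_Q)-\int Q\cdot D\big((1-\xi_R)S\big)\Big|\le CN(Q)R^{1/4}.\tag{31}$$

Letting $R\to0$, we conclude that the following limits exist and are equal:

$$\ell_z(\varphi):=\lim_{R\to0}I_R(w_{Q(\varphi)})=\lim_{t\to0}b_zh_z(t)/t^2 .$$

The first limit is zero if $Q\equiv0$. It defines a quadratic form in $\varphi$, which is bounded by (31).

This form is not zero. To see this, take $\varphi=\psi_h$ with $h_z=|h|$ small. Then (29)-(31) give $\ell_z(\varphi)=b_z\kappa_z^+|h|^{3/2}+o(|h|^{3/2})$. Hence

$$\mathcal O=\{\varphi\mid\ell_z(\varphi)\ne0\text{ for some }z\in Z\}$$

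is an open dense cone. For $\varphi\in\mathcal O$, the number $|h(t)|$ is comparable with $E$. By (22), $e_1$ has the profile $h(t)$ for small $t$. □

REMARK 5.4 By (7) and interpolation, $\|e_k\|_{L^1}$ is bounded below by a fixed power of $\|e_k\|_{C^1}$. Thus in Theorem 5.3 the R-order is exactly $3/2$ in every norm between $L^1$ and $C^1$, including the energy norm.

## 6 VERIFICATION OF THE ASSUMPTIONS

**PROPOSITION 6.1** *Let $z$ be a regular junction point. If $n=1$, choose the chart so that $A=I$, and put $t_j=T_{11j}+T_{22j}$. Then*

$$\kappa_z^+=\frac{b_z}{12\pi}\big(4t_1+(16-3\pi)t_2\big),\qquad\kappa_z^-=-\frac{b_z}{12\pi}\big((16-3\pi)t_1+4t_2\big).$$

*For every $n$ and $A$, both $\kappa_z^\pm$ are nonzero linear functions of $T$.*

*Proof.* Let $n=1$. Represent vectors $u$ and $u'$ by $f=u_1-iu_2$ and $g=u_1'-iu_2'$. With $\beta=\frac34(t_1+it_2)$ and some $\beta'\in\mathbf C$,

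$$T[u,u,u']=\operatorname{Re}(\beta'f^2g)+\tfrac13\operatorname{Re}\big(\beta(f^2\bar g+2|f|^2g)\big).$$

In (18) we have $g=\frac2{3\pi}\zeta^{-3/2}$ and $f=\frac32\phi_\pm$, where $\phi_\pm=(\zeta\mp1)^{1/2}-\zeta^{1/2}$. The holomorphic term integrates to zero along horizontal lines. Hence

$$\kappa_z^\pm=\frac{b_z}{4\pi}\operatorname{Re}(\beta J_\pm),\qquad J_\pm=\int_{\mathbf R^2_+}\phi_\pm^2\,\overline{\zeta^{-3/2}}+2|\phi_\pm|^2\zeta^{-3/2}.$$

The formulas of Green and Cauchy give $\int_{\mathbf R^2_+}p\,\overline{\Psi'}=-\int_{\mathbf R}p\operatorname{Im}\Psi$ for the two pairs

$$(p,\Psi)=(\phi_-^2,\,-2\zeta^{-1/2}),\qquad(p,\Psi)=\Big(\phi_-\zeta^{-3/2},\,\int_0^\zeta\phi_-\Big).$$

Only the negative axis contributes. We split it at $-1$, and substitute $x_1=-\cosh^2s$ on the unbounded part. The two integrals are, respectively,

$$-2\Big(\frac23-\frac{4i}3-\frac23\Big)=\frac{8i}3\qquad\text{and}\qquad-\frac49(1+i)-\frac23\Big(\frac{14}3-\pi\Big).$$

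Thus $J_-=\frac49(3\pi-16+4i)$. The reflection $\zeta\mapsto-\bar\zeta$ gives $J_+=i\overline{J_-}$. This proves the formulas.

For general $n$, the graphs of $P$ and $\bar P$ are complementary in $\mathbf C^{2n}$, being the two spectral subspaces of the associated first order system. So $(x_1I+x_2P)^{1/2}q$ is a real-linear function of $\nabla W$. Apply a left eigenvector of the restriction of $P$ to the cyclic subspace generated by $q$. We obtain a real-linear map $L$ with $L\nabla W=(x_1+px_2)^{1/2}$, where $\operatorname{Im}p>0$. For $T[u,u,u]=|Lu|^2\operatorname{Re}Lu$, the substitution $\zeta=x_1+px_2$ reduces (18) to a nonzero multiple of $\operatorname{Re}J_\pm$. □

**PROPOSITION 6.2** *Let $d=2$, and let (I.1), (I.2) and (II.1) hold. Let $F_1$ be smooth and sufficiently close to $F$ in $C^3$ on a neighbourhood of the graph of $D\tilde y$. Then the problem with the integrand $F_1$ has a stationary point, close to $\tilde y$ in $C^1$, at which these assumptions hold. If (II.2) holds for $F$, then it holds for $F_1$.*

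*Proof.* Consider the set $\{e\in V\mid\|De\|_\alpha\le M_0,\ \|e\|_{H^1}\le\rho\}$, which is complete in the metric of $H^1$. Map $e$ to the error in $(\mathrm{LO}_G)$ with

$$G=\tilde F'+\tilde F''De-F_1'(x,D\tilde y+De).$$

Choose first $\rho$ and then $F_1-F$ small. By (1) and (7), the map is a contraction of this set into itself. Its fixed point gives a stationary point, which is bounded in $C^{1,\alpha}$ and tends to $\tilde y$ in $C^1$ as $F_1\to F$. In particular, (I.2) persists.

The new set $Z$ lies near the old one. It is nonempty by connectedness, since the pressure remains positive on one side of an old junction point and the trace remains positive on the other. The constant in (16) is uniform, so the new numbers $c_z$ tend to the old ones. Finally, (18) depends continuously on $A$, $T$ and $b_z$. □

**COROLLARY 6.3** *For $d=2$, the assumptions of Theorem 5.3 hold on a suitable domain for a nonempty open set of integrands, including uniformly convex ones. In no dimension $d\ge2$ can the number $3/2$ in Theorem 4.3 be increased.*

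*Proof.* Let $n=1$. Let $\Omega\subset\{x_2>0\}$ be bounded by two curves $\Gamma_D$ and $\Gamma_C$, at positive distance from the axis. Let $\Lambda$ be a closed segment inside a horizontal part of $\Gamma_C$.

Choose $\tilde y$ equal to $\operatorname{Re}\zeta^{3/2}$ in the oriented Euclidean coordinates near each end of $\Lambda$, smooth elsewhere, and zero on $\Gamma_D$. We can arrange that it has zero trace and positive outer normal derivative inside $\Lambda$, and positive trace and zero normal derivative on $\Gamma_C\setminus\Lambda$. Then $f=-\Delta\tilde y$ is smooth. Put

$$F_s=\tfrac12|u|^2+s\sin u_1-f(x)y.$$

For $s=0$, assumptions (I.1), (I.2) and (II.1) hold. By Proposition 6.2, they hold for small $s$. At the junction points $u_1=0$, so $A=I$ and $(t_1,t_2)=(\pm s,0)$. By Proposition 6.1, (II.2) holds for small $s\ne0$. Openness follows from Proposition 6.2.

For $d\ge3$, take the domain $\{(x_1,x'')\in\mathbf R\times\mathbf R^{d-1}\mid(x_1,|x''|)\in\Omega\}$ and the integrand

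$$|x''|^{2-d}\big(\tfrac12|u|^2+s\sin u_1-f(x_1,|x''|)y\big).$$

By strict convexity, the solution is rotationally symmetric, and so are the iterates from a symmetric starting point. They coincide with those of the plane problem, to which (26) applies. □
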